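# A sharp threshold for the strong convergence of a splitting algorithm for systems of composite monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Dũng and Vũ for monotone inclusions with parallel sums has primal, dual and auxiliary variables. Their strong convergence results cover the first two. We treat the third when the operators inside the parallel sums are strongly monotone and Lipschitzian. Let the $i$th primal space have dimension $d_i$, with a modulus of uniform monotonicity of order $t^{p_i}$, $p_i\ge2$. Then the auxiliary variable converges strongly on all such solvable problems if and only if $\sum_i d_i(1-2/p_i)\le1$. Above this threshold, we construct minimization problems which meet all the uniform monotonicity assumptions of Dũng and Vũ and on which the convergence is only weak.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. A monotone operator $A\colon\mathcal H\to2^{\mathcal H}$ is uniformly monotone at a point $\bar x$ of its domain if

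$$(\forall \bar x^*\in A\bar x)(\forall (x,x^*)\in\operatorname{gra}A)\quad\langle x-\bar x\mid x^*-\bar x^*\rangle\ge\phi(\|x-\bar x\|),\tag{1.1}$$

where the modulus $\phi$ is increasing and is zero only at $0$.

Consider first the inclusion $0\in A\bar x+C\bar x$, with $A$ maximally monotone and $C$ monotone and Lipschitzian. Tseng's method [17] converges weakly to a solution when one exists, and strong convergence can fail even if $C=0$ [12]. Condition (1.1) restores it, whatever the modulus [6]. The inclusion $0\in A\bar x+L^*BL\bar x$ brings in a dual variable. Each of the two variables then converges strongly if its own operator, $A$ or $B^{-1}$, is uniformly monotone [6, 10].

The situation changes for the inclusion studied in [4, 5],

$$0\in A\bar x+L^*\big((M^*BM)\,\square\,(N^*DN)\big)L\bar x+C\bar x,\tag{1.2}$$

where $S\,\square\,S'=(S^{-1}+S'^{-1})^{-1}$ is the parallel sum. The algorithms now carry an auxiliary variable $y$, which splits $Lx$ into $y$ and $Lx-y$. In image recovery, these are the two layers of the image. The operator attached to $y$ is zero, so (1.1) cannot be imposed on it. We ask when $y$ nevertheless converges strongly, in the setting of the following system of Dũng and Vũ [11].

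**Problem 1.1** For $1\le i\le m$, let $\mathcal H_i\ne\{0\}$ be a real Hilbert space, let $z_i\in\mathcal H_i$, and let $A_i$ be maximally monotone on $\mathcal H_i$. Let $C=(C_i)_i$ be monotone and $\nu_0$-Lipschitzian on $\mathcal H=\bigoplus_i\mathcal H_i$. For $1\le k\le s$, let $\mathcal G_k,\mathcal X_k,\mathcal Y_k$ be real Hilbert spaces, let $r_k\in\mathcal G_k$, and let $B_k$ and $D_k$ be maximally monotone on $\mathcal Y_k$ and $\mathcal X_k$. Let $M_k\colon\mathcal G_k\to\mathcal Y_k$, $N_k\colon\mathcal G_k\to\mathcal X_k$ and $L_{k,i}\colon\mathcal H_i\to\mathcal G_k$ be bounded and linear. Find $\bar x=(\bar x^i)_i\in\mathcal H$ and $\bar w_k\in\mathcal G_k$ such that, for all $i$ and $k$,

$$\begin{cases}z_i-\sum_kL_{k,i}^*\bar w_k\in A_i\bar x^i+C_i\bar x\\ \sum_iL_{k,i}\bar x^i-r_k\in(M_k^*B_kM_k)^{-1}\bar w_k+(N_k^*D_kN_k)^{-1}\bar w_k.\end{cases}\tag{1.3}$$

Let $A$ be the product of the $A_i$, and let $2\le p<+\infty$. We say that *block $i$ has order $p$ at $\bar x$* if, for some $c>0$,

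$$(\forall\bar x^*\in(A+C)\bar x)(\forall(x,x^*)\in\operatorname{gra}(A+C))\quad\langle x-\bar x\mid x^*-\bar x^*\rangle\ge c\min\{1,\|x^i-\bar x^i\|^p\}.\tag{1.4}$$

Each of the assumptions in [11, Theorem 2.1(iv)–(vi)] gives (1.4) if its modulus is at least a positive multiple of $t^p$ near $0$. By convention, every block has order $+\infty$. Given orders $p_i\in[2,+\infty]$, set

$$\sigma=\sum_{i=1}^md_i\Big(1-\frac2{p_i}\Big),\quad\text{where }d_i=\dim\mathcal H_i\ \text{ and }\ \infty\cdot0=0.\tag{1.5}$$

We prove that, for strongly monotone and Lipschitzian $B_k$ and $D_k$, the condition $\sigma\le1$ is exactly what is needed to add the auxiliary variable to the strong convergence statements of [11]. This relates to earlier work as follows.

1. The strong convergence statements of [11, Theorem 2.1] concern the primal and dual variables. Weak convergence of the auxiliary variable follows from [6, 10], and is stated for a related method in [5, Theorem 3.1].
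2. Without uniform monotonicity, strong convergence is classically derived from symmetry, such as evenness [7] or a relaxed form of it [15]. Our case $p_1=\dots=p_m=2$ is close in spirit to those results.
3. Weak but not strong convergence was exhibited by Baillon [1], Güler [12] and Hundal [13], and more recently in [3, 8, 9]. From [1, 13] we borrow the idea of turning slowly through an orthonormal basis. Those two examples are nonlinear in infinitely many variables, whereas two variables suffice here. To our knowledge, no threshold linking the dimension and the modulus has appeared before.
4. The telescoping of determinants in Lemma 2.2 is a standard device of least squares estimation; see [14].

Section 2 proves that $\sigma\le1$ is sufficient. Section 3 shows that it is necessary, already for minimization problems, and obtains the same threshold for the proximal point algorithm.

**Notations.** (See [2].) A letter without its index denotes the product space, vector or operator, and $Lx=(\sum_iL_{k,i}x^i)_k$. The resolvent of $A$ is $J_A$. Weak and strong convergence are written $\rightharpoonup$ and $\to$. We set $x\otimes x=\langle x\mid\cdot\rangle x$, and $(e_j)_{j\ge1}$ is the standard basis of $\ell^2$.

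## 2 Algorithm and convergence

Set $\mathcal Z=\mathcal X\oplus\mathcal Y$, $E=D\times B$, $Ky=(-Ny,My)$ and $Rx=(NLx,0)$. For $u=(x,y,v)\in\mathcal H\oplus\mathcal G\oplus\mathcal Z$, define

$$\boldsymbol Au=(Ax-z)\times\{0\}\times\big(E^{-1}v+(Nr,0)\big),\qquad\boldsymbol Qu=(Cx+R^*v,\ K^*v,\ -Rx-Ky).\tag{2.1}$$

The solutions to (1.3) are the pairs $(\bar x,N^*\bar v_1)$ obtained from the zeros $(\bar x,\bar y,(\bar v_1,\bar v_2))$ of $\boldsymbol A+\boldsymbol Q$. The operator $\boldsymbol A$ is maximally monotone, and $\boldsymbol Q$ is monotone.

Let $\beta>0$ be a Lipschitz constant of $\boldsymbol Q$, for instance that of [11, Eq. (2.1)]. Take $\varepsilon\in\,]0,1/(\beta+1)[$, step sizes $\gamma_n\in[\varepsilon,(1-\varepsilon)/\beta]$, and errors with $\sum_n\|a_n\|<+\infty$. The algorithm is

$$\tilde u_n=J_{\gamma_n\boldsymbol A}(u_n-\gamma_n\boldsymbol Qu_n),\qquad u_{n+1}=\tilde u_n+\gamma_n(\boldsymbol Qu_n-\boldsymbol Q\tilde u_n)+a_n.\tag{2.2}$$

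We write $u_n=(x_n,y_n,v_n)$ and $\tilde u_n=(\tilde x_n,\tilde y_n,\tilde v_n)$. In coordinates, (2.2) is [11, Eq. (2.2)], where $y_n$ is called $x_{2,n}$. By Lipschitz continuity, the separate errors allowed there amount to one summable error $a_n$. If Problem 1.1 has a solution, then $(u_n)$ converges weakly to a zero $\bar u=(\bar x,\bar y,\bar v)$ of $\boldsymbol A+\boldsymbol Q$ [6, Theorem 2.5(ii)].

**Theorem 2.1** *Suppose that Problem 1.1 has a solution and that every $B_k$ and $D_k$ is single-valued, strongly monotone and Lipschitzian. Let $\bar u$ be the weak limit of a sequence generated by (2.2), and let each block $i$ have order $p_i\in[2,+\infty]$ at $\bar x$. Then:*

*(i) $\sum_n\|v_n-\bar v\|^2<+\infty$, and $\sum_n\|x_n^i-\bar x^i\|^{p_i}<+\infty$ whenever $p_i<+\infty$.*

*(ii) If $\sigma\le1$, then $u_n\to\bar u$. In particular, $y_n\to\bar y$.*

*(iii) If $d=\dim\mathcal H<+\infty$ and $y_n\not\to\bar y$, then $\liminf_n n^{-1/d}\sum_{j=1}^n\|x_j-\bar x\|^2>0$.*

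The dimension enters through the following lemma, which involves no monotone operator.

**Lemma 2.2** *Let $\mathcal E$ be a finite-dimensional Euclidean space, and let $K\colon\mathcal G\to\mathcal Z$ and $R\colon\mathcal E\to\mathcal Z$ be bounded linear maps between Hilbert spaces. Let $x_n\in\mathcal E$ and*

$$y_{n+1}=y_n-K^*\omega_n+a_n,\quad\text{where}\quad\sum_n\big(\|\omega_n\|^2+\|a_n\|+\|Ky_n+Rx_n\|^2\big)<+\infty.\tag{2.3}$$

*Suppose that $y_n\rightharpoonup0$ and that $\|y_n\|$ has a strictly positive limit. Then $W_n=\mathrm{Id}+\sum_{j=1}^nx_j\otimes x_j$ satisfies $\inf_{n\ge1}n^{-1}\det W_n>0$. (The determinant is $1$ if $\mathcal E=\{0\}$.)*

*Proof.* We first remove the starting point and the errors. Set $\mu=1/(1+\|K\|^2)$ and $\Lambda=\mathrm{Id}-\mu K^*K$, and define $y_0^\circ=y_0$ and $y_{n+1}^\circ=\Lambda y_n^\circ+a_n$. Since $\|\Lambda y\|^2\le\|y\|^2-\mu\|Ky\|^2$, the sequence $(y_n^\circ)$ is bounded and $\sum_n\|Ky_n^\circ\|^2<+\infty$. The powers of $\Lambda$ converge pointwise to the projector onto $\ker K$. By dominated convergence,

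$$y_n^\circ=\Lambda^ny_0+\sum_{j<n}\Lambda^{n-1-j}a_j$$

therefore converges strongly to some $y^\circ\in\ker K$. Moreover,

$$y_n':=y_n-y_n^\circ=K^*Z_n,\quad\text{where}\quad Z_n=\sum_{j<n}(\mu Ky_j^\circ-\omega_j).$$

As $y_n'\perp\ker K$ and $y_n'\rightharpoonup-y^\circ$, we have $y^\circ=0$. Thus $\|y_n'\|$ has a strictly positive limit, and $S_n=1+\sum_{j=1}^n\|y_j'\|^2$ satisfies $\inf_{n\ge1}S_{n-1}/n>0$.

For $j,n\ge1$, set

$$g_j=Ky_j'+Rx_j,\qquad\alpha_j=\|g_j\|+\|\mu Ky_{j-1}^\circ-\omega_{j-1}\|,\qquad H_n=\sum_{j=1}^n\alpha_j,\qquad V_n=-R^*Z_n.$$

Then $\sum_j\alpha_j^2<+\infty$, $\|Z_n\|\le H_n$, and

$$\langle x_j\mid V_n\rangle=\langle Ky_j'-g_j\mid Z_n\rangle=\langle y_j'\mid y_n'\rangle-\langle g_j\mid Z_n\rangle.\tag{2.4}$$

Taking $j=n$ gives $\langle x_n\mid V_n\rangle\ge\|y_n'\|^2-\alpha_nH_n$. Taking $j<n$ gives

$$\langle V_n\mid W_{n-1}V_n\rangle\le\|R\|^2H_n^2+\sum_{j=1}^{n-1}\big(\|y_j'\|\|y_n'\|+\alpha_jH_n\big)^2\le\|y_n'\|^2S_{n-1}+cH_n^2,$$

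where $c=\|R\|^2+2\sup_j\|y_j'\|^2+\sum_j\alpha_j^2$.

For a positive definite $W$ and every $b$, we have $\langle x\mid W^{-1}x\rangle\ge2\langle x\mid b\rangle-\langle b\mid Wb\rangle$. With $b=V_n/S_{n-1}$, this yields

$$\langle x_n\mid W_{n-1}^{-1}x_n\rangle\ge\frac{\|y_n'\|^2}{S_{n-1}}-\delta_n,\quad\text{where}\quad\delta_n=\frac{2\alpha_nH_n}{S_{n-1}}+\frac{cH_n^2}{S_{n-1}^2}.\tag{2.5}$$

Hardy's inequality $\sum_n(H_n/n)^2\le4\sum_n\alpha_n^2$ and the Cauchy–Schwarz inequality show that $\sum_n\delta_n<+\infty$.

Finally, $\det W_n=(1+\langle x_n\mid W_{n-1}^{-1}x_n\rangle)\det W_{n-1}$, and $t\mapsto\ln(1+t)$ is increasing and $1$-Lipschitzian on $[0,+\infty[$. Hence (2.5) gives

$$\ln\frac{\det W_n}{\det W_{n-1}}\ge\ln\frac{S_n}{S_{n-1}}-\delta_n.$$

Summation yields $\det W_n\ge S_n\exp(-\sum_j\delta_j)$. ∎

*Proof of Theorem 2.1.* Set $\Delta_n=\|u_n-\tilde u_n\|$ and $\xi_n=\gamma_n^{-1}(u_n-\tilde u_n)-\boldsymbol Qu_n+\boldsymbol Q\tilde u_n$. By (2.2), $\xi_n\in(\boldsymbol A+\boldsymbol Q)\tilde u_n$ and

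$$u_{n+1}=u_n-\gamma_n\xi_n+a_n,\qquad\|u_n-\gamma_n\xi_n-\tilde u_n\|\le(1-\varepsilon)\Delta_n,\qquad\|\xi_n\|\le2\Delta_n/\varepsilon.\tag{2.6}$$

Expanding the squares around $\tilde u_n$, as in [17], we obtain

$$\|u_n-\gamma_n\xi_n-\bar u\|^2\le\|u_n-\bar u\|^2-\varepsilon\Delta_n^2-2\gamma_n\langle\tilde u_n-\bar u\mid\xi_n\rangle.\tag{2.7}$$

The scalar product is nonnegative by monotonicity, and the errors are summable. Hence $\|u_n-\bar u\|$ converges, $\sum_n\Delta_n^2<+\infty$, and $\sum_n\langle\tilde u_n-\bar u\mid\xi_n\rangle<+\infty$.

(i): Write $\xi_n=(\xi_n^x,\xi_n^y,\xi_n^v)$ and set

$$x_n^*=\xi_n^x+z-R^*\tilde v_n,\qquad\zeta_n=\xi_n^v+R\tilde x_n+K\tilde y_n-(Nr,0).$$

By (2.1), $x_n^*\in(A+C)\tilde x_n$, $\xi_n^y=K^*\tilde v_n$ and $\tilde v_n=E\zeta_n$. Define $\bar x^*$ and $\bar\zeta$ in the same way, with $(\bar u,0)$ in place of $(\tilde u_n,\xi_n)$. The skew terms cancel, and so

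$$\langle\tilde u_n-\bar u\mid\xi_n\rangle=\langle\tilde x_n-\bar x\mid x_n^*-\bar x^*\rangle+\langle E\zeta_n-E\bar\zeta\mid\zeta_n-\bar\zeta\rangle.\tag{2.8}$$

Both terms on the right are nonnegative, hence summable. Since $E$ is strongly monotone and Lipschitzian, $(\zeta_n-\bar\zeta)$ and $(\tilde v_n-\bar v)$ are square summable. By (1.4), $\sum_n\|\tilde x_n^i-\bar x^i\|^{p_i}<+\infty$ when $p_i<+\infty$. As $(\Delta_n)$ is square summable and $p_i\ge2$, (i) follows.

The definition of $\zeta_n$ and the identity $K^*\bar v=0$ also give

$$\sum_n\|K(y_n-\bar y)+R(x_n-\bar x)\|^2<+\infty,\qquad y_{n+1}=y_n-\gamma_nK^*(\tilde v_n-\bar v)+a_n^y,\tag{2.9}$$

where $a_n^y$ is the second component of $a_n$.

(ii): Let $I=\{i\mid p_i>2\}$ and $\mathcal E=\bigoplus_{i\in I}\mathcal H_i$. This space is finite-dimensional because $\sigma\le1$. Weak convergence for $i\in I$, and (i) for $i\notin I$, give $x_n\to\bar x$. Since $v_n\to\bar v$ as well, $\|y_n-\bar y\|$ converges.

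Suppose that its limit is strictly positive. The errors in the blocks $i\notin I$ are square summable, so these blocks can be dropped from the sum in (2.9). Lemma 2.2 then applies to $y_n-\bar y$ and $(x_n^i-\bar x^i)_{i\in I}$. Hadamard's inequality, in an orthonormal basis adapted to the blocks, gives $c>0$ such that

$$(\forall n\ge1)\quad cn\le\det W_n\le\prod_{i\in I}\Big(1+\sum_{j=1}^n\|x_j^i-\bar x^i\|^2\Big)^{d_i}.\tag{2.10}$$

The $i$th parenthesis is $o(n^{1-2/p_i})$. For $p_i<+\infty$, this follows from (i) by applying Hölder's inequality to the tails of the series. For $p_i=+\infty$, it follows from $x_n^i\to\bar x^i$. The product is therefore $o(n^\sigma)$ if $I\ne\varnothing$, and it equals $1$ otherwise. Both cases contradict (2.10).

(iii): Again $x_n\to\bar x$ and $\|y_n-\bar y\|$ converges, now to a strictly positive limit. Lemma 2.2 with $\mathcal E=\mathcal H$ gives $cn\le(1+\sum_{j=1}^n\|x_j-\bar x\|^2)^d$. ∎

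**Remark 2.3**

1. For $m=1$ and $2\le d_1<+\infty$, the condition $\sigma\le1$ reads $p_1\le2d_1/(d_1-1)$. It allows $p_1\le4$ in $\mathbb R^2$ and $p_1\le3$ in $\mathbb R^3$. In dimension one it imposes nothing, and in infinite dimension it requires $p_1=2$.
2. If $\operatorname{ran}K$ is closed, (2.9) shows directly that $x_n\to\bar x$ implies $y_n\to\bar y$. Indeed, $K(y_n-\bar y)\to0$, and the projection of $y_n$ onto $\ker K$ has summable increments.
3. If $\operatorname{ran}K$ is not closed, there are unit vectors $h_n\rightharpoonup0$ with $Kh_n\to0$. The points $(\bar x,\bar y+h_n,\bar v)$ show that $\boldsymbol A+\boldsymbol Q$ is not demiregular at $\bar u$. Thus (ii) does not follow from the criterion in [6, Theorem 2.5(iii)(a)].

## 3 Applications to minimization problems

The counterexamples have the following form. The infimal convolution in them is purely quadratic.

**Problem 3.1** Let $\mathcal H=\bigoplus_{i=1}^m\mathcal H_i$, let $p_i\in[2,+\infty[$, and set $f(x)=\sum_i\|x^i\|^{p_i}$. Let $\varphi\colon\mathcal H\to\mathbb R$ be convex with a $1$-Lipschitzian gradient. Let $L\colon\mathcal H\to\ell^2$, $N\colon\ell^2\to\mathcal H$ and $M\colon\ell^2\to\ell^2$ be bounded and linear. The task is to

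$$\underset{x\in\mathcal H}{\text{minimize}}\quad f(x)+\varphi(x)+\inf_{y\in\ell^2}\Big(\tfrac12\|N(Lx-y)\|^2+\tfrac12\|My\|^2\Big).\tag{3.1}$$

The associated instance of Problem 1.1 has $s=1$, $z=0$, $r=0$, $A=\nabla f$, $C=\nabla\varphi$, $B=\mathrm{Id}$ and $D=\mathrm{Id}$. Its block $i$ has order $p_i$ at $0$.

**Theorem 3.2** *Let the spaces $\mathcal H_i$ and the exponents $p_i\in[2,+\infty[$ be given, with $\sigma>1$. Then $\varphi,L,M,N$ can be chosen in Problem 3.1 so that:*

*(i) The only zero of $\boldsymbol A+\boldsymbol Q$ is $0$, and the operators $A_1,\dots,A_m,C,B^{-1},D^{-1}$ are all uniformly monotone at $0$.*

*(ii) For all admissible $\beta$ and $\varepsilon$, there is a nonempty open ball of starting points from which (2.2), with $a_n\equiv0$ and any step sizes in $[\varepsilon,(1-\varepsilon)/\beta]$, gives*

$$x_n\to0,\qquad v_n\to0,\qquad y_n\rightharpoonup0,\qquad\inf_n\|y_n\|\ge\tfrac12.$$

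*Proof.* We construct a curve that turns from $e_k$ to $e_{k+1}$ for each large $k$, and show that $y_n$ follows it. Finitely many directions of $\mathcal H$ steer the curve, and they are reused cyclically. The assumption $\sigma>1$ leaves $M$ enough time to damp a coordinate before its direction is needed again.

*Step 1: the linear operators.* Choose orthonormal vectors $\eta_1,\dots,\eta_d$, each lying in a block whose exponent $q_j$ exceeds $2$, such that $\sum_{j=1}^d(1-2/q_j)>1$. Necessarily $d\ge2$. Then choose $\theta_j$ and $\rho_j$ with

$$0<\theta_j<1-\frac2{q_j},\qquad\sum_{j=1}^d\theta_j=1,\qquad\frac1{q_j}<\rho_j<\frac{1-\theta_j}2.\tag{3.2}$$

Extend $\eta_j,q_j,\theta_j,\rho_j$ to all $j\ge1$ with period $d$. Congruences below are modulo $d$. Set

$$t_k=\exp\Big(\sum_{j=1}^k\theta_jj^3\Big),\quad\tau_k=t_k\exp(k^2),\quad b_k=t_k^{-\rho_k},\quad\kappa_k=\frac1{k\sqrt{\tau_k}},\quad\delta_k=\frac\pi{2k^2}.$$

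Call a positive sequence *negligible* if it is $O(\exp(-ck^3))$ for some $c>0$. Such a sequence remains summable after multiplication by $\exp(O(k^2))$. We have $\ln(t_k/t_{k-1})=\theta_kk^3$ and $\ln(t_k/t_{k-d})=k^3+O(k^2)$. By (3.2), the following sequences are therefore negligible:

$$\frac{t_{k-1}}{t_k},\qquad b_k,\qquad\frac{b_{k+d}}{b_k},\qquad t_kb_k^{q_k},\qquad\mu_k:=\frac{t_{k-d}b_{k-d}^2}{t_{k-1}b_k^2}=\frac{t_k}{t_{k-1}}\Big(\frac{t_{k-d}}{t_k}\Big)^{1-2\rho_k}.\tag{3.3}$$

Along each congruence class, $b_j$ decreases, while $t_jb_j^2\ge1$ increases. Define bounded operators by

$$Me_j=\kappa_je_j,\qquad Ne_j=b_j\eta_j,\qquad Lx=\sum_{j=1}^db_j^{-1}\langle\eta_j\mid x\rangle e_j.$$

Then $P=NL$ is the orthogonal projector onto the span of the $\eta_j$.

*Step 2: the curve.* Fix $k_0>d$ such that $\tau_{k-1}<t_k$ and $b_{k+d}/b_k\le\delta_k\le1/2$ for all $k\ge k_0$. For $k\ge k_0$ and $t\in I_k=[\tau_{k-1},\tau_k[$, set

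$$\vartheta(t)=\delta_k\max\{0,\ln(t/t_k)\},\qquad\hat y(t)=\cos\vartheta(t)\,e_k+\sin\vartheta(t)\,e_{k+1},\qquad\hat x(t)=N\hat y(t).$$

On $I_k$ the angle increases from $0$ to $\pi/2$, so $\hat y$ is a continuous, piecewise smooth curve of unit vectors. Its speed $\lambda(t)$ equals $0$ for $t<t_k$ and $\delta_k/t$ for $t\ge t_k$. Thus $\int_{I_k}\lambda=\pi/2$ and $\int_{I_k}\lambda^2\le1/t_k$. On $I_k$, put

$$\omega=\lambda\Big(\frac{\sin\vartheta}{b_k}\eta_k-\frac{\cos\vartheta}{b_{k+1}}\eta_{k+1}\Big),\qquad h=\sum_{j<k}\frac{b_j}{\kappa_j}\langle\eta_j\mid\omega\rangle e_j,\qquad\chi=\sum_{j>k+1}b_j\langle\eta_j\mid\omega\rangle e_j.$$

The coordinates $k$ and $k+1$ of $N^*\omega$ are those of $-\hat y'$. Hence

$$\hat y'=-N^*\omega+Mh+\chi.\tag{3.4}$$

The number $\langle\eta_j\mid\omega\rangle$ vanishes unless $j\equiv i$ for some $i\in\{k,k+1\}$, and in that case its absolute value is at most $\lambda/b_i$. Since $b_j^2/\kappa_j^2=j^2\exp(j^2)t_jb_j^2$, we get

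$$\int_{I_k}\big(\|\omega\|^2+\|h\|^2\big)\le\big(1+k^3\exp(k^2)\big)(\mu_k+\mu_{k+1}),\qquad\int_{I_k}\|\chi\|\le\pi\Big(\frac{b_{k+d}}{b_k}+\frac{b_{k+1+d}}{b_{k+1}}\Big).$$

In addition, $\int_{I_k}\|M\hat y\|^2\le\tau_k\kappa_k^2=k^{-2}$ and $\int_{I_k}\|\hat x'\|\le\frac\pi2(b_k+b_{k+1})$. By (3.3), on $[\tau_{k_0-1},+\infty[$,

$$\|\hat x'\|+\|\chi\|\in L^1\qquad\text{and}\qquad\Theta_2:=\|M\hat y\|+\|\omega\|+\|h\|\in L^2.\tag{3.5}$$

*Step 3: the function $\varphi$.* Define

$$\varphi_0(x)=\max\Big\{0,\ \sup_{l\ge k_0}\ \sup_{t'\in I_l}\big(\langle\omega(t')\mid x\rangle-\delta_l\lambda(t')\big)\Big\}.$$

This function is convex, lower semicontinuous and nonnegative, with $\varphi_0(0)=0$. Let $\varphi$ be the Moreau envelope

$$\varphi(x)=\min_{x'}\big(\varphi_0(x')+f(x')+\tfrac12\|x-x'\|^2\big),$$

and set $F=f+\varphi$. Then $\varphi$ is convex, $\nabla\varphi$ is $1$-Lipschitzian, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. We claim that

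$$\Theta_1:=F(\hat x)+F^*(\omega)+\|\hat x'\|+\|\chi\|\in L^1,\tag{3.6}$$

where $F^*$ is the conjugate of $F$.

Since $F$ majorizes the Moreau envelope of $\varphi_0$, on $I_k$ we have

$$0\le F^*(\omega)\le\varphi_0^*(\omega)+\tfrac12\|\omega\|^2\le\delta_k\lambda+\tfrac12\|\omega\|^2,$$

and the integrals of these bounds are summable over $k$. Next, $0\le F\le2f+\varphi_0$. By convexity,

$$\int_{I_k}f(\hat x)\le\tau_k\big((2b_k)^{q_k}+(2b_{k+1})^{q_{k+1}}\big),$$

which is summable by (3.3).

It remains to bound $\varphi_0(\hat x(t))$ for $t\in I_k$. Take $t'\in[t_l,\tau_l[$, since $\omega$ and $\lambda$ vanish on the rest of $I_l$. The coordinates of $\hat x(t)$ along the $\eta_j$ are nonnegative. Hence $\langle\omega(t')\mid\hat x(t)\rangle\le0$ unless $l\equiv j$ for some $j\in\{k,k+1\}$, and in that case it is at most $\lambda(t')b_j/b_l$. We distinguish three cases.

- If $l<k$, then $j\ge l+d$. Thus $\lambda(t')b_j/b_l\le\delta_l\lambda(t')$, and this term does not contribute to $\varphi_0(\hat x(t))$.
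- If $l>k$, then $j\le l$. Since $\rho_l<1/2$, we have $\lambda(t')b_j/b_l\le t_l^{-1}(t_l/t_j)^{1/2}\le(t_kt_{k+1})^{-1/2}$.
- If $l=k$, set $t^\vee=\max\{t,t_k\}$. Then
$$\langle\omega(t')\mid\hat x(t)\rangle=\frac{\delta_k}{t'}\sin\big(\vartheta(t')-\vartheta(t)\big)\le\frac{\delta_k^2}{t'}\max\Big\{0,\ln\frac{t'}{t^\vee}\Big\}\le\frac{\delta_k^2}{t^\vee}.$$

Consequently,

$$\int_{I_k}\varphi_0(\hat x)\le\exp(k^2)\sqrt{t_k/t_{k+1}}+\delta_k^2(1+k^2).$$

This is summable, and (3.6) is proved.

*Step 4: proof of (i).* By (2.1), $\langle u\mid(\boldsymbol A+\boldsymbol Q)u\rangle=\langle x\mid\nabla F(x)\rangle+\|v\|^2\ge f(x)+\|v\|^2$. At a zero we thus have $x=0$ and $v=0$. Then $My=v_2=0$, and so $y=0$. Furthermore,

$$\langle x\mid Cx\rangle\ge\varphi(x)\ge\min\Big\{\tfrac18\|x\|^2,\ \inf_{\|x'\|\ge\|x\|/2}f(x')\Big\},$$

so $C$ is uniformly monotone at $0$. For the other operators this is immediate.

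*Step 5: proof of (ii).* The three limits follow from (i) and Theorem 2.1(i). It remains to bound $\|y_n\|$ from below.

Let $\|u_0\|\le2$. Below, $c$ denotes constants depending only on $M,N,\beta,\varepsilon$. Set $\alpha_n=\Delta_n+\|\tilde v_n\|$ and $G_n=\langle\tilde x_n\mid\nabla F(\tilde x_n)\rangle\ge0$. Inequality (2.7) becomes

$$\|u_{n+1}\|^2\le\|u_n\|^2-\varepsilon\Delta_n^2-2\gamma_n\big(G_n+\|\tilde v_n\|^2\big).\tag{3.7}$$

In particular, $\|u_n\|\le2$ and $\sum_n\gamma_n\alpha_n^2\le c$. The components of $\xi_n$ are

$$\xi_n^x=\nabla F(\tilde x_n)+P\tilde v_{1,n},\qquad\xi_n^y=M\tilde v_{2,n}-N^*\tilde v_{1,n},\qquad\xi_n^v=\big(\tilde v_{1,n}-P\tilde x_n+N\tilde y_n,\ \tilde v_{2,n}-M\tilde y_n\big).$$

Let $T\ge\tau_{k_0}$ and $T_n=T+\sum_{j<n}\gamma_j$. On $[T_n,T_{n+1}]$, set $U(t)=u_n-(t-T_n)\xi_n$, and call its first two components $X$ and $Y$. By (2.6), $U$ is continuous, $\|U\|\le2$ and $\|U-\tilde u_n\|\le\Delta_n$. The formula for $\xi_n^v$ then gives

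$$\|NY-P\tilde x_n\|+\|MY\|\le c\alpha_n.\tag{3.8}$$

Put $\hat u=(\hat x,\hat y,0)$. Using (3.4), $P\hat x=\hat x=N\hat y$ and $P\omega=\omega$, we find, almost everywhere on $[T_n,T_{n+1}]$,

$$\begin{aligned}\frac d{dt}\langle U\mid\hat u\rangle={}&-\langle\nabla F(\tilde x_n)\mid\hat x\rangle-\langle\tilde x_n\mid\omega\rangle+\langle X\mid\hat x'\rangle+\langle Y\mid\chi\rangle\\&-\langle\tilde v_{2,n}\mid M\hat y\rangle-\langle NY-P\tilde x_n\mid\omega\rangle+\langle MY\mid h\rangle.\end{aligned}\tag{3.9}$$

Convexity and the Fenchel–Young inequality give

$$\langle\nabla F(\tilde x_n)\mid\hat x\rangle\le G_n+F(\hat x)-F(\tilde x_n),\qquad\langle\tilde x_n\mid\omega\rangle\le F(\tilde x_n)+F^*(\omega).$$

Hence (3.9) is at least $-G_n-2\Theta_1-c\alpha_n\Theta_2$. We integrate from $T$ to $T_n$, and use (3.7) and the Cauchy–Schwarz inequality, to get

$$\langle u_n\mid\hat u(T_n)\rangle\ge\langle u_0\mid\hat u(T)\rangle-\tfrac12\big(\|u_0\|^2-\|u_n\|^2\big)-2\int_T^\infty\Theta_1-c\Big(\int_T^\infty\Theta_2^2\Big)^{1/2}.$$

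Since $\|\hat u(t)\|\to1$, it follows from (3.5) and (3.6) that

$$\|u_n-\hat u(T_n)\|^2\le\|u_0-\hat u(T)\|^2+o(1)\qquad(T\to+\infty),\tag{3.10}$$

uniformly in $n$, in $\|u_0\|\le2$ and in the step sizes.

Fix $T$ so that the last term is at most $1/8$ and $\|\hat u(T)\|\le3/2$. If $\|u_0-\hat u(T)\|^2<1/8$, then $\|u_0\|\le2$ and $\|y_n-\hat y(T_n)\|\le1/2$ for all $n$. As $\|\hat y(T_n)\|=1$, we conclude that $\|y_n\|\ge1/2$. ∎

**Corollary 3.3** *Fix the spaces $\mathcal H_i$ and orders $p_i\in[2,+\infty]$. The auxiliary sequence converges strongly for all problems and all runs of (2.2) satisfying the assumptions of Theorem 2.1 if and only if $\sigma\le1$.*

*Proof.* Sufficiency is Theorem 2.1(ii). If $\sigma>1$, replace each infinite $p_i$ by a finite value large enough to keep $\sigma>1$, and apply Theorem 3.2. ∎

**Remark 3.4**

1. By Theorem 3.2(i), the assumptions of [11, Theorem 2.1(iv)–(viii)] hold simultaneously in these examples. The smallest ones have $\mathcal H=\mathbb R^2$, for instance with $f=\|\cdot\|^5$.
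2. For $d\ge2$, the exponent $1/d$ in Theorem 2.1(iii) cannot be increased. Take $m=1$ and $p_1$ slightly above $2d/(d-1)$. Then $y_n\not\to0$ in Theorem 3.2, while $\sum_{j\le n}\|x_j\|^2=o(n^{1-2/p_1})$.
3. By Remark 2.3, $\operatorname{ran}M^*+\operatorname{ran}N^*$ is not closed in these examples. They therefore lie outside the qualification condition [11, Eq. (3.4)], which is assumed in [11, Corollary 3.2] but not in [11, Theorem 2.1].

We close by determining how many nonlinear variables are needed for the phenomenon found by Güler [12].

**Example 3.5** Let $M\colon\mathcal G\to\mathcal Y$ and $N\colon\mathcal G\to\mathbb R^d$ be bounded and linear, and let $\psi\colon\mathbb R^d\to\mathbb R$ be convex. Suppose that

$$\Phi(y)=\tfrac12\|My\|^2+\psi(Ny)$$

has a minimizer. The proximal point iterates $y_{n+1}=J_{\partial\Phi}y_n$ converge weakly to a minimizer $\bar y$ [16]. Suppose that $\partial\psi$ has order $p\in[2,+\infty]$ at $N\bar y$, in the sense of (1.4) with $m=1$, $A=\partial\psi$ and $C=0$. *Then $y_n\to\bar y$ for all such data if and only if $d(1-2/p)\le1$.* In particular, the convergence is always strong for $d=1$, and it can be only weak for $d=2$.

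*Proof.* There are $x_n^*\in\partial\psi(Ny_n)$, for $n\ge1$, and $\bar x^*\in\partial\psi(N\bar y)$ such that

$$y_n-y_{n+1}=M^*M(y_{n+1}-\bar y)+N^*(x_{n+1}^*-\bar x^*).$$

With $x_n=N(y_n-\bar y)$, this gives

$$\|y_{n+1}-\bar y\|^2=\|y_n-\bar y\|^2-\|y_{n+1}-y_n\|^2-2\|M(y_{n+1}-\bar y)\|^2-2\langle x_{n+1}\mid x_{n+1}^*-\bar x^*\rangle.\tag{3.11}$$

Thus $\|y_n-\bar y\|$ converges, and both $M(y_n-\bar y)$ and $N^*(x_n^*-\bar x^*)$ are square summable. So is the projection of $x_n^*-\bar x^*$ onto the finite-dimensional space $\operatorname{ran}N$, on which $N^*$ is injective. Hence $y_n-\bar y$ satisfies (2.3) with $K=(-N,M)$ and $R=(\mathrm{Id},0)$.

Also $x_n\to0$, and $\sum_n\|x_n\|^p<+\infty$ if $p<+\infty$. If $d(1-2/p)\le1$, then $\det W_n=o(n)$ as in the proof of Theorem 2.1(ii), and Lemma 2.2 forces $y_n\to\bar y$.

If $d(1-2/p)>1$, we may assume that $p$ is finite. Take $M$, $N$ and $\psi=F$ from the proof of Theorem 3.2, with $m=1$ and $\mathcal H=\mathbb R^d$. Then $\bar y=0$. Let $Y$ be the piecewise affine curve with $Y(T+n)=y_n$, and set

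$$\tilde x_n=Ny_{n+1},\qquad\tilde v_{2,n}=My_{n+1},\qquad\alpha_n=\|y_{n+1}-y_n\|+\|My_{n+1}\|.$$

Then (3.8) holds, and $\frac d{dt}\langle Y\mid\hat y\rangle$ is the right side of (3.9) without the term containing $X$. Using (3.11) in place of (3.7), we obtain

$$\|y_n-\hat y(T+n)\|^2\le\|y_0-\hat y(T)\|^2+o(1)\qquad(T\to+\infty),$$

uniformly in $n$ and in $\|y_0\|\le2$. For $T$ large and $y_0=\hat y(T)$, this gives $\inf_n\|y_n\|\ge1/2$. ∎
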